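# A Classification of Continuous Time Limits of GARCH(p,q) Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weak limits of GARCH processes with non-negative coefficients and deterministic initial values as the sampling interval tends to zero. The orders, the coefficients and the law of the i.i.d. innovations may vary freely along the sequence. If the variance and the price converge jointly to a non-degenerate limit, there are exactly two possibilities. Either the price jumps, and the limit is a COGARCH process with a general delay kernel. Or the price is continuous, and the variance solves a linear Lévy driven Volterra equation whose kernel is, locally and up to an exponential factor, the potential density of a subordinator. Every process of these two types occurs.

We also classify the limits of the price alone, for a fixed symmetric innovation law with finite fourth moment and variances with mean one and locally bounded second moments. They are exactly the Brownian motions time-changed by the integrated mass of a stochastic heat equation with delay on a compact abelian group. The group belongs to an explicit class and has dimension at most one.

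*MSC:* 60F17, 60G51, 60H15, 60H20, 62M10.

*Keywords:* GARCH process; COGARCH process; diffusion limit; stochastic Volterra equation; stochastic heat equation.

## 1. Introduction

The ARCH and GARCH models of Engle [9] and Bollerslev [3] describe the variance of an asset return as a linear function of past squared returns. They are specified at a fixed sampling frequency. It is therefore a basic question which processes they can approximate when that frequency is high.

Nelson [17] found the first answer, a diffusion in which price and variance are driven by two different Brownian motions. See Duan [7] and Corradi [6] for variants. The COGARCH process of Klüppelberg, Lindner and Maller [15] uses a single Lévy process instead. Kallsen and Vesenmayer [13] proved that it too is a limit of GARCH(1,1) processes. They argued heuristically that there are no limits besides these two. We know of no proof of such a statement, even for order (1,1).

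More limits appear when the number of lags grows. Lorenz [16] obtained a diffusion with delayed drift. Dunsmuir, Goldys and Tran obtained the continuous time GARCH process with delay (CDGARCH). Nie [18], whose account of these works we follow, established its existence, path properties and moments. Each of these constructions starts from a chosen scaling of the parameters. None says what other scalings might produce.

We assume no scaling. We take any sequence of GARCH models with non-negative coefficients, deterministic initial values and i.i.d. innovations, and suppose that variance and price converge to a non-degenerate limit. Theorem 4.3 lists the possible limits exactly, with no moment conditions. If the price jumps, the limit is a CDGARCH process with a general kernel. If it does not, the variance solves a linear equation in which the time derivative is replaced by a delay operator of Lévy–Khintchine form. This second family contains the limits of Nelson and Lorenz, as well as rough volatility models. For short lags the theorem settles the question of [13]: the dichotomy holds, provided that Nelson's second Brownian motion may be a Lévy process.

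The variance is not observed, so one may also ask for the limits of the price alone. Theorem 5.3 lists them when the innovations have a fixed symmetric law with finite fourth moment, and the variance has mean one and locally bounded second moments. Here the arithmetic of the lags can create a space variable. The limit is governed by a stochastic heat equation with delay on a compact abelian group, which may be a circle but cannot have dimension two.

The closest classification results concern Hawkes processes. Following Jaisson and Rosenbaum [12], Xu [23] and Szymanski and Xu [20] showed that nearly critical Hawkes processes, under convergence assumptions on the kernels, lead to square-root Volterra equations whose kernels are potential measures of subordinators. The same renewal mechanism produces our kernels. In our setting the noise is multiplicative, and criticality and the normalization of the noise must be deduced. Wu and He [22] obtained rough limits of particular log-volatility models. Convergence of particular multilinear recursions to stochastic heat and Volterra equations is known for polymer and pinning models, by Alberts, Khanin and Quastel [1] and Caravenna, Sun and Zygouras [4]. A renormalization like our factor $(1-c)^{-1/2}$ appears in [5]. The idea of building a limit object from large Fourier coefficients is borrowed from Gérard [10] and Szegedy [19].

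Section 2 introduces the model and Section 3 collects preliminary facts. Section 4 treats joint limits of variance and price, and Section 5 treats limits of the price. All proofs are in Section 6.

## 2. The GARCH Model

For each $n$ we are given a mesh $h=h_n$, with $h_n\to0$, and i.i.d. real innovations $(Z_k)_{k\ge1}$. All discrete objects depend on $n$, and we usually omit this index. The GARCH$(P,Q)$ model is
$$Y_k=Y_{k-1}+\sqrt{X_k}\,Z_k,\qquad X_k=\eta+\sum_{j=1}^P\beta_jX_{k-j}+\sum_{j=1}^Q\alpha_jX_{k-j}Z_{k-j}^2,\qquad k\ge1. \tag{2.1}$$
Here $Y_0=0$, the coefficients are non-negative, and $X_k,Z_k^2$ for $k\le0$ are non-negative constants. Eliminating the $\beta$ terms gives
$$X_k=g_k+\sum_{j=1}^{k-1}a_jX_{k-j}Z_{k-j}^2,\qquad k\ge1,\tag{2.2}$$
with constants $g_k,a_j\ge0$. We call any sequence of models (2.2) a *GARCH sequence*.

Put $X^n_t=X_k$ for $t\in((k-1)h,kh]$ and $Y^n_t=Y_{\lfloor t/h\rfloor}$. We regard $X^n$ as an element of $L^2_{\rm loc}=L^2_{\rm loc}[0,\infty)$ and $Y^n$ as an element of the Skorokhod space. Convergence in law is written $\Rightarrow$. Skorokhod convergence of the variances, which is the usual requirement, implies convergence in $L^2_{\rm loc}$.

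*Remark 2.1.* The models (2.1) and (2.2) have the same limits. For $k\le N$, (2.2) is an ARCH$(2N)$ model with $\eta=0$, $\alpha_j=a_j$ for $j<N$, $\alpha_{2N}=1$, and initial squared returns $X_{k-2N}Z^2_{k-2N}=g_k$ for $1\le k\le N$. All other coefficients and initial values are zero. Now let $Nh\to\infty$.

## 3. Preliminaries

We use Jacod and Shiryaev [11] for limit theorems, Walsh [21] for martingale measures, and Berg and Forst [2] for convolution semigroups on groups.

### 3.1. Driving noise

A *walk of mesh $h>0$* is a process $\Gamma_t=\sum_{kh\le t}U_k$ with i.i.d. steps. A walk of mesh $0$ is a Lévy process. Increments are always independent of the past of the underlying filtration. An *integrand* is a predictable process $H$ with paths in $L^2_{\rm loc}$, constant on each $((k-1)h,kh]$ if $h>0$. We write $H\cdot\Gamma$ for the stochastic integral.

Let $\tau(x)=(-1)\vee(x\wedge1)$ and $q(U)=h^{-1}\big(|\mathbb E\tau(U)|+\mathbb E\tau(U)^2\big)$. A sequence of walks with positive meshes tending to zero is tight if and only if, for each coordinate, $q(U)$ is bounded and
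$$\lim_{r\to\infty}\limsup_n h^{-1}\mathbb P(|U|>r)=0.\tag{3.1}$$
Limits are Lévy processes, and the quadratic variations converge jointly with the walks. If the limit has triplet $(b,\sigma^2,\Pi)$ relative to $\tau$, then $q(U)\to|b|+\sigma^2+\int\tau^2d\Pi$. See [11, VI.6, VII.2–3]. From $|\tau(cx)-c\tau(x)|\le c\,\tau(cx)^2\le c^3\tau(x)^2$ we also get
$$q(cU)\le2c^3q(U),\qquad c\ge1.\tag{3.2}$$

Let $H\ge0$ be an integrand with $\mathbb P(H\ne0)>0$, and let $\Gamma$ be a non-zero Lévy process. By the compensation formula, $H\cdot\Gamma$ is non-zero with positive probability, and it jumps with positive probability if $\Gamma$ does.

Functions are extended by zero to $t<0$. We write $H\,d\Gamma$ for the distributional derivative of $H\cdot\Gamma$, and take convolutions in the algebra of distributions supported in $\mathbb R_+=[0,\infty)$. For $K\in L^2_{\rm loc}$, the stochastic Fubini theorem identifies $K*(H\,d\Gamma)$ with $\int K(\cdot-s)H_s\,d\Gamma_s\in L^2_{\rm loc}$. Radon measures are non-negative.

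### 3.2. Delay operators

A *delay triplet* consists of $\mathsf d\ge0$, $\kappa\in\mathbb R$, and a Radon measure $\pi$ on $(0,\infty)$ with $\int_{(0,1]}u\,\pi(du)<\infty$. It defines a distribution $D$ by
$$(D*x)(t)=\mathsf d\,x'(t)+\kappa x(t)+\int\big(x(t)1_{\{u\le1\}}-x(t-u)\big)\pi(du).$$
Put $\Phi(z)=\mathsf dz+\int_{(0,1]}(1-e^{-zu})\pi(du)$. We call the triplet *admissible* if
$$\int_{\mathbb R}\frac{d\omega}{(1+|\Phi(i\omega)|)^2}<\infty.\tag{3.3}$$
This holds whenever $\mathsf d>0$. It implies that $\mathsf d>0$ or $\pi(0,1]=\infty$.

**Lemma 3.1.** *Suppose $\mathsf d>0$ or $\pi(0,1]=\infty$.*

*(a) $D$ has a convolution inverse, which is a Radon measure on $\mathbb R_+$.*

*(b) If the triplet is admissible, the inverse has a density $K\in L^2_{\rm loc}$, called the kernel of the triplet.*

*(c) If $\mathsf d=1$, then $K$ is continuous and $K(0)=1$. For each $h>0$ there are $F_j\ge0$ such that $u_k=K(kh)$ satisfies $u_k=\sum_{j=1}^kF_ju_{k-j}$ for $k\ge1$.*

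## 4. Joint limits of variance and price

### 4.1. The two types of limit

**Proposition 4.1.** *Let $G,K\in L^2_{\rm loc}$ and let $\Lambda$ be a Lévy process. Up to null sets, there is exactly one integrand $X$ with $X=G+K*(X\,d\Lambda)$. It is a functional of $\Lambda$.*

**Definition 4.2.** Consider a pair $(X,Y)$ with $Y=\sqrt X\cdot L$.

It is of *type I* if $L$ is a Lévy process and, for some non-negative $g,A\in L^2_{\rm loc}$,
$$X_t=g(t)+\int_0^tA(t-s)X_s\,d[L]_s.\tag{4.1}$$

It is of *type II* if $L$ is a Brownian motion with drift and positive variance, and
$$X_t=\int_{[0,t]}K(t-s)\gamma(ds)+\int_0^tK(t-s)X_s\,d\Lambda_s.\tag{4.2}$$
Here $K$ is the kernel of an admissible triplet $(\mathsf d,\kappa,\pi)$, $\gamma$ is a Radon measure on $\mathbb R_+$, and $(L,\Lambda)$ is a bivariate Lévy process with $\Delta\Lambda\ge-\mathsf d$.

Equation (4.2) is equivalent to the delay equation
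$$D*X=\gamma+X\,d\Lambda.\tag{4.3}$$

**Theorem 4.3.** *(a) Suppose a GARCH sequence satisfies $(X^n,Y^n)\Rightarrow(X,Y)$. Suppose the limit is non-degenerate, meaning that $X$ is not deterministic and $Y$ is not almost surely absolutely continuous. If $Y$ jumps with positive probability, then $(X,Y)$ has the law of a pair of type I. Otherwise it has the law of a pair of type II.*

*(b) For all data as in Definition 4.2, the solution $X$ is non-negative and $(X,Y)$ is the limit of a GARCH sequence.*

*Remark 4.1.* Given its initial segment, the CDGARCH process of [18] is of type I. In the notation of that paper, $A=K*(c_\nu\delta_0+f_\nu(-\,\cdot))$, where $K$ is the fundamental solution of $x'=-c_\mu x+f_\mu(-\,\cdot)*x$.

*Remark 4.2.* Take $\Lambda$ Brownian in (4.2). Then $\mathsf d=1$, $\pi=0$ and $\gamma=x_0\delta_0+\eta\,dt$ give Nelson's diffusion, and a non-zero $\pi$ adds a delayed drift. The triplet $\mathsf d=0$, $\pi(du)=u^{-1-\alpha}du$, $\kappa=\pi(1,\infty)$ is admissible for $1/2<\alpha<1$, and $K(t)$ is proportional to $t^{\alpha-1}$. So the fractional kernels with Hurst index in $(0,1/2)$ all occur.

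### 4.2. Consequences

The first corollary answers the question of Kallsen and Vesenmayer. It also shows that a limit with memory needs lags covering a positive length of time.

**Corollary 4.4.** *In Theorem 4.3(a), suppose the models have the form (2.1) with $h(P+Q)\to0$. Then $X$ has a càdlàg version with constant $X_0$, and one of the following holds with $\eta\ge0$.*

*(a) $L$ has jumps and $dX_t=(\eta-cX_t)\,dt+c'X_{t-}\,d[L]_t$, where $c\in\mathbb R$ and $c'>0$.*

*(b) $L$ is a Brownian motion with drift and $dX_t=\eta\,dt+X_{t-}\,d\Lambda_t$, where $(L,\Lambda)$ is a Lévy process with $\Delta\Lambda\ge-1$.*

*Every process in (b) is a limit of ARCH(1) models.*

**Corollary 4.5.** *In Theorem 4.3(a), suppose $Y$ is continuous.*

*(a) If $Z_k=\sqrt h\,\zeta_k$, where the law of $\zeta_k$ is fixed, $\mathbb E\zeta^2=1$ and $0<\operatorname{Var}\zeta^2<\infty$, then $\Lambda$ can be taken to be a Brownian motion with drift.*

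*(b) With positive probability, $X$ is not in the Sobolev space $H^{1/2}_{\rm loc}(0,\infty)$. In particular its paths are not almost surely locally Hölder of an order above $1/2$.*

## 5. Limits of the price

We now drop the assumption that the variances converge.

**Assumptions 5.1.**

(a) $Z_k=\sqrt h\,\zeta_k$, where $\zeta_k$ has a fixed symmetric law, $\mathbb E\zeta^2=1$ and $v^2:=\operatorname{Var}\zeta^2\in(0,\infty)$.

(b) $\mathbb EX_k=1$ for all $k\ge1$, and $\sup_n\max_{kh\le T}\mathbb EX_k^2<\infty$ for every $T$.

The first part of (b) holds when the model is started at its unconditional variance, normalized to one. The second bounds the kurtosis of the returns.

Let $\mathbb G$ be a compact metrizable abelian group with Haar probability $dx$ and dual group $\widehat{\mathbb G}$. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Definition 5.2.** The group $\mathbb G$ is *admissible* if every finitely generated subgroup of $\widehat{\mathbb G}$ is isomorphic to $\mathbb Z_m$ or $\mathbb Z\times\mathbb Z_m$ for some $m\ge1$. A *Green kernel* is a function $K\in L^2_{\rm loc}(\mathbb R_+\times\mathbb G)$ which is either zero or the density of the potential measure of a possibly killed Lévy process in $\mathbb R_+\times\mathbb G$.

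For a Green kernel $K$ and a white noise $\mathcal W$ on $\mathbb R_+\times\mathbb G$, consider
$$X(t,x)=1+\int_0^t\!\!\int_{\mathbb G}K(t-s,x-y)X(s,y)\,\mathcal W(ds,dy),\qquad V_t=\int_0^t\!\!\int_{\mathbb G}X(s,x)\,dx\,ds.\tag{5.1}$$
With the weight $e^{-\lambda t}$ and $\lambda$ large, the right side of the equation is a contraction on the predictable fields in $L^2(\Omega\times[0,T]\times\mathbb G)$. So there is a unique solution. It is a functional of $\mathcal W$ and depends continuously on $K\in L^2_{\rm loc}$. Let $B$ be a standard Brownian motion independent of $\mathcal W$.

**Theorem 5.3.** *(a) Under Assumptions 5.1, the prices $Y^n$ are tight. Every limit point has the law of $(B_{V_t})_{t\ge0}$ for some admissible group and some Green kernel.*

*(b) Fix an innovation law as in Assumptions 5.1(a), an admissible group and a Green kernel. Then $V$ is non-decreasing, and $(B_{V_t})_{t\ge0}$ is the limit of the prices of a GARCH sequence that has this innovation law and satisfies Assumptions 5.1.*

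*Remark 5.1.* For trivial $\mathbb G$ we recover Volterra equations as in (4.2). For $\mathbb G=\mathbb T$ and the heat kernel, (5.1) is the multiplicative stochastic heat equation on the circle. The space variable is a season: the circle arises from lags close to a long period $N$, and observation $k$ sits at $2\pi k/N$.

*Remark 5.2.* The variance may also fluctuate on time scales that vanish in the limit. The proof shows that the only effect of these fluctuations is to multiply the kernel by a constant $(1-c)^{-1/2}$.

## 6. Proofs

We pass to subsequences without changing notation. The constant $C$ may change from line to line.

### 6.1. Existence, uniqueness and stability

**Proof of Lemma 3.1.** Deleting the mass of $\pi$ beyond $T>1$ does not change $D$ on $[0,T)$, so it does not change an inverse there. We may thus assume that $\pi$ has bounded support. The Laplace transform of $D$ then satisfies $\hat D(\lambda)\to\infty$ as $\lambda\to\infty$. Fix $\lambda>0$ with $\hat D(\lambda)>0$. Then
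$$\hat D(\lambda+z)=\hat D(\lambda)+\mathsf dz+\int(1-e^{-zu})e^{-\lambda u}\pi(du)$$
is the Laplace exponent of a killed subordinator. Its potential measure has transform $1/\hat D(\lambda+z)$, and multiplying this measure by $e^{\lambda t}$ gives the inverse of $D$.

We have $|\hat D(\lambda+i\omega)|\ge\hat D(\lambda)$, and $\hat D(\lambda+i\omega)-\Phi(i\omega)$ is bounded. So (b) follows from Plancherel's theorem. If $\mathsf d=1$, then $e^{-\lambda t}K(t)$ is a standard $p$-function by [14, Theorem 3.1]. It is therefore continuous and equal to one at zero, and its restriction to a grid is a renewal sequence. Multiplication by $e^{\lambda kh}$ preserves the form of the renewal equation, which gives (c). ∎

Fix $T$ and let $\|\cdot\|$ be the norm of $L^2[0,T]$. Let $\Gamma^n$ be walks that converge in law, with meshes that are zero or tend to zero. To *truncate* them means to delete the jumps of modulus above $r$. As $r\to\infty$, the probability that this changes the path on $[0,T]$ tends to zero uniformly in $n$. The truncated walks have mean and variance per unit time bounded in $n$. For them, and for any deterministic Hilbert space valued function $f$, Doob's inequality gives
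$$\mathbb E\sup_{t\le T}\Big|\int_0^tf_sH_s\,d\Gamma^n_s\Big|^2\le C\sup_s|f_s|^2\,\mathbb E\|H\|^2.\tag{6.1}$$
Taking for $f_s$ the translates of $e^{-\lambda\cdot}K$, we get, with $C$ independent of $\lambda\ge0$,
$$\mathbb E\big\|e^{-\lambda\cdot}\big(K*(H\,d\Gamma^n)\big)\big\|^2\le C\|e^{-\lambda\cdot}K\|^2\,\mathbb E\|e^{-\lambda\cdot}H\|^2.\tag{6.2}$$
Truncating $\Gamma^n$ and stopping $H$ gives the following statement for the original walks.

(S) *The supremum in (6.1) is tight, or tends to zero in probability, whenever $\sup_s|f_s|\,\|H\|$ is or does.*

**Proof of Proposition 4.1.** For truncated $\Lambda$ and large $\lambda$, the equation is a contraction by (6.2), so Picard iteration gives a solution. Let $H$ be the difference of two solutions. Set it to zero after the first jump of modulus above $r$, and after the time at which $\int_0^tH^2$ reaches $r$. Then (6.2) forces the stopped difference to vanish. This proves uniqueness. It also shows that the solutions for different truncation levels agree until their noises differ, so they patch together to a solution. ∎

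**Lemma 6.1.** *Let $H^n$ be integrands with $(H^n,\Gamma^n)\Rightarrow(H,\Gamma)$, where both may be vectors. Then $\Gamma$ is a Lévy process in the filtration generated by $(\int_0^\cdot H,\Gamma)$, $H$ has a predictable version, and $H^n\cdot\Gamma^n\Rightarrow H\cdot\Gamma$ jointly with $(H^n,\Gamma^n)$.*

*Proof.* Independence of increments from the past passes to the limit. A predictable version is $\limsup_m m\int_{t-1/m}^tH$. Divide time into blocks of length $\delta$, rounded up to a multiple of the mesh if that is positive. On each block replace $H^n$ by its average over the preceding block. The new integrals are finite sums, and converge by the continuous mapping theorem. As $\delta\to0$, the $L^2$ error of this replacement vanishes uniformly on compact subsets of $L^2_{\rm loc}$. Tightness of $H^n$ and (S) complete the proof. ∎

**Lemma 6.2.** *Let $X^n\ge0$ be integrands with $X^n=G^n+K^n*(X^n\,d\Lambda^n)$. Here $G^n$ and $K^n$ are deterministic, and constant on grid intervals if the mesh is positive. Suppose $G^n\to G$ and $K^n\to K$ in $L^2_{\rm loc}$, and that the walks $(L^n,\Lambda^n)$ converge in law to $(L,\Lambda)$. Then the solution $X$ of Proposition 4.1 is non-negative, and $(X^n,\sqrt{X^n}\cdot L^n)\Rightarrow(X,\sqrt X\cdot L)$.*

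*Proof.* To prove tightness of $X^n$ we may truncate $\Lambda^n$. Since $\|e^{-\lambda\cdot}K^n\|\to0$ uniformly in $n$ as $\lambda\to\infty$, (6.2) bounds $\mathbb E\|X^n\|^2$. Let $M^n=X^n\cdot\Lambda^n$ and $\tilde K\in C_c^\infty(0,\infty)$. Then $\tilde K*dM^n=\tilde K'*M^n$ is tight, because $\|M^n\|$ is tight and convolution is a compact operator on $L^2[0,T]$. The remainder satisfies $\mathbb E\|(K^n-\tilde K)*dM^n\|^2\le C\|K^n-\tilde K\|^2$, and the limit of this bound can be made arbitrarily small. Hence $X^n$ is tight.

The square root is continuous on the non-negative functions in $L^2_{\rm loc}$. So Lemma 6.1 lets us pass to the limit in the equation and in the price. Proposition 4.1 identifies the law. ∎

### 6.2. Identification of the joint limit

We need two further lemmas. In the setting of Theorem 4.3(a), fix $T_0$ such that $X$ is non-zero on $[0,T_0]$ with positive probability.

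**Lemma 6.3.** *Let $U_k\ge0$ be a function of $Z_k$, which may depend on $n$ but not on $k$. If $\max_{kh\le T_0}X_kU_k$ is tight, then $U$ satisfies (3.1).*

*Proof.* The Lebesgue measure of $\{t\le T_0:x_t>\delta\}$ is lower semicontinuous in $x\in L^2_{\rm loc}$. So for some $\delta>0$ and all large $n$, with probability at least $\delta$ there are at least $\delta/h$ indices $k\le T_0/h$ with $X_k>\delta$. Let $p$ be the probability that $U_k>r$ for one of these indices. Decompose according to the first such index. Since $U_k$ is independent of the past,
$$p\ge\mathbb P(U>r)\,\frac\delta h\,(\delta-p).$$
By tightness, $p\to0$ uniformly in $n$ as $r\to\infty$. ∎

The next lemma is a variant of Wiener's formula for the atoms of a measure.

**Lemma 6.4.** *Let $\Lambda$ be a non-deterministic Lévy process and $\gamma$ a finite measure. Let $H\ge0$ be an integrand that vanishes after time $T$, with $\mathbb P(H\ne0)>0$. Put $N(\omega)=\int e^{-i\omega t}(\gamma(dt)+H_t\,d\Lambda_t)$. If $w:\mathbb R\to[0,1]$ is even and $\int w=\infty$, then $\int|N|^2w=\infty$ with positive probability.*

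*Proof.* Suppose not. Let $w_r$ be the restriction of $w$ to $[-r,r]$, normalized to have integral one, and let $|\cdot|_r$ be the norm of $L^2(w_r)$. Then $|N|_r\to0$ almost surely as $r\to\infty$. The Fourier transform $k_r$ of $w_r$ satisfies $\int k_r^2\le2\pi\sup w_r\to0$.

Define $N'$ like $N$, with $H'=H\wedge a$ and $a\ge1$. Itô's formula gives
$$|N'|_r^2\ge\int H'^2\,d[\Lambda]+2\int J_tH'_t\,d\Lambda_t,\qquad J_t=\int k_r(t-s)\gamma(ds)+\int_0^{t-}k_r(t-s)H'_s\,d\Lambda_s.$$
By (S), $\|J\|\to0$ in probability as $r\to\infty$. Since $H'$ is bounded, $\int JH'\,d\Lambda\to0$ in probability too. Again by (S), $|N-N'|_r\to0$ in probability as $a\to\infty$, uniformly in $r$. It follows that $\int(H\wedge1)^2d[\Lambda]=0$ almost surely, which is impossible. ∎

**Proof of Theorem 4.3(a).** We use the following observation twice.

(P) *If $cX\,dt=\gamma+\nu*X$, where $c\in\mathbb R$ and $\gamma,\nu$ are deterministic Radon measures with $\nu\{0\}=0$, then $c=0$ and $\nu=0$.*

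Indeed, for $c>0$ the equation is a contraction in $L^1([0,T],e^{-\lambda t}dt)$ for large $\lambda$, so $X$ would be deterministic. For $c\le0$ both sides must vanish, and $X\ne0$ with positive probability.

*Step 1: the innovations.* Let $L^n$ be the walk with steps $Z_k$. The squared jumps of $Y^n$ are $X_kZ_k^2$, so Lemma 6.3 gives (3.1) for $Z$. Suppose $q(Z)\to\infty$. By continuity there is $\ell_n>1$ with $q(Z/\ell_n)=1$, and $\ell_n\to\infty$ by (3.2). Along a subsequence, $L^n/\ell_n$ converges, jointly with $X^n$, to a non-zero Lévy process $L'$. By Lemma 6.1, $Y^n/\ell_n\Rightarrow\sqrt X\cdot L'$, which is not zero. This contradicts the tightness of $Y^n$.

So $L^n$ is tight. With $S^n=[L^n]$ we may assume $(X^n,Y^n,L^n,S^n)\Rightarrow(X,Y,L,S)$, where $S=[L]$ and $Y=\sqrt X\cdot L$. Since $Y$ is not almost surely absolutely continuous, $S\ne0$.

*Step 2: the first order equation.* Define the measures
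$$V^n=h\sum_kX_k\delta_{kh},\qquad\gamma^n=h\sum_kg_k\delta_{kh},\qquad\nu^n=h\sum_ja_j\delta_{jh}.$$
Then (2.2) reads $V^n=\gamma^n+\nu^n*(X^ndS^n)$. In particular,
$$V^n[0,T+T_0]\ge\gamma^n[0,T]+\nu^n[0,T]\,(X^n\cdot S^n)_{T_0}.$$
The left side is tight, and $(X^n\cdot S^n)_{T_0}$ has a limit that is positive with positive probability. So $\gamma^n$ and $\nu^n$ are locally bounded, and we may assume that they converge vaguely to $\gamma^0$ and $\nu$. Then
$$X\,dt=\gamma^0+\nu*(X\,dS).\tag{6.3}$$

Suppose $Y$ jumps with positive probability. Then $X\,dS$ has an atom with positive probability. So $\gamma^0$, and a positive multiple of a translate of $\nu$, are dominated by $X\,dt$. Hence $\gamma^0$ and $\nu$ have densities $g,A\in L^2_{\rm loc}$, and (6.3) is (4.1).

From now on $Y$ is continuous. Then $L$ is continuous and $S_t=s^2t$ with $s>0$. Move the atom of $\nu$ at zero to the left side of (6.3) and apply (P). This gives $\nu=s^{-2}\delta_0$.

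*Step 3: the second order equation.* Let $m_n=\nu^n[0,1]$, so that $m_n\to s^{-2}$ and $m_nS^n_t\to t$. Let $F'$ and $F''$ be the restrictions of $\nu^n/m_n$ to $[0,1]$ and $(1,\infty)$. Then $F'$ is a probability measure on $[h,1]$, and $F'\to\delta_0$. Put $\epsilon_k=m_nZ_k^2-h$. Choose $\rho=\rho_n$ such that
$$q(\epsilon/\rho)+\frac1\rho\int u\,F'(du)=1.\tag{6.4}$$
This is possible because the left side is continuous in $\rho$, with limits $\infty$ at zero and $0$ at infinity. Note that $\rho\ge h$.

Let $\Lambda^n$ be the walk with steps $\epsilon_k/\rho$, and put $\mu^n(du)=uF'(du)/\rho$, a measure of mass at most one. For $\varphi\in C_c^\infty(\mathbb R)$, let $\varphi_n(t)=\int\varphi(t+u)F'(du)$. Subtract $F'*V^n$ from the equation for $V^n$, divide by $\rho$, and integrate $\varphi$. We obtain
$$\iint\frac{\varphi(t)-\varphi(t+u)}u\,\mu^n(du)V^n(dt)-\int\varphi_nX^nd\Lambda^n=\frac{\gamma^n(\varphi)}\rho+\Big(\frac{F''}\rho*(m_nX^ndS^n)\Big)(\varphi).\tag{6.5}$$

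Since $\epsilon/\rho\ge-1$, each step of $\Lambda^n$ is the sum of $\tau(\epsilon/\rho)$ and $(\epsilon/\rho-1)^+$. The walk formed by the first parts is tight by (6.4). Move the contribution of the second parts to the right side of (6.5). What remains on the left is tight, by (S). Take $\varphi\ge0$ equal to one on $[0,T+T_0+1]$. The three terms on the right are then non-negative, so each is tight.

As in Step 2, it follows that $\gamma^n/\rho$ and $F''/\rho$ are locally bounded. By Lemma 6.3, $\epsilon/\rho$ satisfies (3.1), so $\Lambda^n$ is tight. We may now assume
$$(X^n,L^n,\Lambda^n)\Rightarrow(X,L,\Lambda),\qquad\mu^n\to\mu,\qquad F''/\rho\to\pi'',\qquad\gamma^n/\rho\to\gamma.$$
Put $\mathsf d=\mu\{0\}$, $\pi'(du)=\mu(du)/u$ on $(0,1]$, $\pi=\pi'+\pi''$ and $\kappa=-\pi''\{1\}$. By Lemma 6.1, the limit of (6.5) is (4.3).

For every $\delta>0$ we have $\mu^n[0,\delta]\ge(h/\rho)F'[0,\delta]$. Hence $\mathsf d\ge\limsup h/\rho$. The steps of $\Lambda^n$ are at least $-h/\rho$, so $\Delta\Lambda\ge-\mathsf d$.

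*Step 4: the noise is not deterministic.* Suppose $\Lambda_t=bt$. Then (6.4) gives $|b|+\mu[0,1]=1$, and $(D-b\delta_0)*X=\gamma$. If $\mathsf d>0$ or $\pi(0,1]=\infty$, Lemma 3.1(a) makes $X$ deterministic. Otherwise the equation reads $(\pi'(0,1]-b)X\,dt=\gamma+\pi*X$. Then (P) gives $\pi=0$ and $b=0$, so $\mu=0$. Both cases are contradictory.

*Step 5: admissibility.* Choose $0\le\chi\in C_c^\infty(0,\infty)$ with $\mathbb P(\chi X\ne0)>0$. Let $D_1$ be the compactly supported distribution with Fourier transform $\Phi(i\omega)$. We have
$$D_1*(\chi X)-\chi\,(D_1*X)=\mathsf d\,\chi'X+\int_{(0,1]}\big(\chi-\chi(\cdot-u)\big)X(\cdot-u)\,\pi(du),$$
which is in $L^2(\mathbb R)$ by Minkowski's inequality. Also $D-D_1$ is a locally finite signed measure. So (4.3) gives
$$N(\omega):=\int e^{-i\omega t}\chi(t)\big(\gamma(dt)+X_t\,d\Lambda_t\big)=\Phi(i\omega)\,\widehat{\chi X}(\omega)+R(\omega),\qquad R\in L^2(\mathbb R)\ \text{a.s.}\tag{6.6}$$
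Thus $\int|N|^2(1+|\Phi(i\omega)|)^{-2}d\omega<\infty$ almost surely. Lemma 6.4 gives (3.3), so the limit is of type II. ∎

### 6.3. Approximation of the two types

**Proof of Theorem 4.3(b).** For type I, take $Z_k=L_{kh}-L_{(k-1)h}$, and let $g_k$ and $a_k$ be the averages of $g$ and $A$ over $((k-1)h,kh]$. Apply Lemma 6.2 with $\Lambda^n=[L^n]$.

Now consider type II. Replacing $(Z,a)$ by $(sZ,a/s^2)$ multiplies $Y$ by $s$ and leaves $X$ unchanged. So we may assume $L_t=mt+B_t$. The set of limit laws is closed, so Lemma 6.2 allows us to approximate $\Lambda$. Replace its small jumps by their mean and add a small independent Brownian motion. We may then assume
$$\Lambda_t=bt+\sigma B'_t+J_t.$$
Here $\sigma>0$, the Brownian motions $B$ and $B'$ have correlation $\varrho\in(-1,1)$, and $J$ is an independent compound Poisson process with jumps at least $-\mathsf d$.

*The case $\mathsf d=0$.* For small $\rho>0$, let $L^\rho$ be the sum of $mt$, of $\sum_{s\le t}\sqrt{\rho\,\Delta J_s}$, and of an independent compensated compound Poisson process with jumps $\pm\rho\sigma$ at rates $(1\pm\varrho)(1+b\rho)/(2\rho^2\sigma^2)$. Put $\Lambda^\rho_t=([L^\rho]_t-t)/\rho$. Apart from the contributions of $J$, the pair $(L^\rho,\Lambda^\rho)$ has jumps of order $\rho$ and mean $(m,b)$. Its covariance matrix is $1+b\rho$ times that of $(B,\sigma B')$. Hence $(L^\rho,\Lambda^\rho)\Rightarrow(L,\Lambda)$ as $\rho\to0$.

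With $\Lambda^\rho$ in place of $\Lambda$, equation (4.3) is
$$(D+\rho^{-1}\delta_0)*X=\gamma+\rho^{-1}X\,d[L^\rho].$$
Let $K^\rho$ be the kernel of $(\mathsf d,\kappa+1/\rho,\pi)$. The equation is of type I, with $g=K^\rho*\gamma$ and $A=K^\rho/\rho$. Lemma 6.2 shows that our pair is a limit of these type I pairs.

*The case $\mathsf d>0$.* Dividing (4.3) by $\mathsf d$, assume $\mathsf d=1$. Let $(s,s')\in\{\pm1\}^2$ have probabilities
$$\tfrac14\big(1+(m-\varrho\sigma/2)\sqrt h\,s+\varrho ss'\big),$$
and put $\epsilon=\sigma\sqrt h\,s'+bh$. Independently, with probability $h$ times the jump rate of $J$, replace $\epsilon$ by a jump of $J$. Let $Z=s\sqrt{h(1+\epsilon)}$. On the steps without replacement, Taylor expansion gives, up to $o(h)$,
$$\mathbb EZ=mh,\quad\mathbb E\epsilon=bh,\quad\mathbb EZ^2=h,\quad\mathbb EZ\epsilon=\varrho\sigma h,\quad\mathbb E\epsilon^2=\sigma^2h.$$
So the walk with steps $(Z,\epsilon)$ converges to $(L,\Lambda)$.

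Take $a_j=F_j/h$, with $F_j$ from Lemma 3.1(c), and $g_k=\gamma[(k-1)h,kh)$. Solving the renewal equation turns (2.2) into
$$X_k=\sum_{i\le k}K((k-i)h)g_i+\sum_{j=1}^{k-1}K(jh)X_{k-j}\epsilon_{k-j}.$$
Since $K$ is continuous, Lemma 6.2 applies. ∎

### 6.4. Consequences

**Proof of Corollary 4.4.** We keep the notation of Section 6.2. Let $\beta^n=\sum\beta_j\delta_{jh}$ and $s_n=|1-\beta^n(\mathbb R)|+\int u\,\beta^n(du)>0$. The support of $\beta^n$ shrinks to zero. By Taylor expansion we may therefore assume
$$(\delta_0-\beta^n)/s_n\to\mathcal E:=c_1\delta_0+c_2\delta_0',\qquad c_2\ge0,\quad|c_1|+c_2=1.$$
This convergence persists after convolution with vaguely convergent measures.

By (2.1), $(\delta_0-\beta^n)*\nu^n$ is a non-negative measure whose support shrinks to zero. Likewise $(\delta_0-\beta^n)*\gamma^n$ is such a measure plus $h\eta\sum_k\delta_{kh}$. So $\mathcal E*\nu=c_3\delta_0$ with $c_3\ge0$. Also, $\mathcal E$ maps every vague limit of positive multiples of $\gamma^n$ to a measure of the form $x_0\delta_0+\eta\,dt$.

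In type I, $\nu=A\,dt$ with $A\ne0$. This forces $c_2>0$ and $c_3>0$. Convolving (4.1) with $\mathcal E$ gives (a).

In type II, $\nu=s^{-2}\delta_0$ forces $\mathcal E=\delta_0$. So $\gamma=x_0\delta_0+\eta\,dt$. On $(0,\infty)$ we have $\nu^n/(m_n\rho)\to\pi$. Testing $(\delta_0-\beta^n)*\nu^n$ against functions supported in $(0,\infty)$ gives $\pi=0$. Admissibility then forces $\mathsf d>0$. Absorbing $\kappa$ into $\Lambda$ and dividing (4.3) by $\mathsf d$ gives (b).

Finally, for $K\equiv1$ and $\gamma=x_0\delta_0+\eta\,dt$, the models of Section 6.3 are $X_k=\eta h+X_{k-1}Z_{k-1}^2/h$. ∎

**Proof of Corollary 4.5.** (a) Here $\epsilon=h(m_n\zeta^2-1)$ with $m_n\to1$. By (6.4),
$$\mathbb E\min\{h^{-1},(h/\rho^2)(m_n\zeta^2-1)^2\}\le1.$$
Fatou's lemma shows that $h/\rho^2$ is bounded. So $|\epsilon/\rho|\le C\sqrt h(\zeta^2+1)$, and $\mathbb E\zeta^4<\infty$ excludes jumps in the limit.

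(b) We have $|\Phi(i\omega)|\le C|\omega|$. If $\chi X\in H^{1/2}(\mathbb R)$ almost surely, then (6.6) gives $\int|N|^2(1+|\omega|)^{-1}d\omega<\infty$ almost surely. This contradicts Lemma 6.4. ∎

### 6.5. A convergence criterion for the price

In the remaining sections, Assumptions 5.1(a) holds and $\mathbb EX_k=1$. Put $F_j=ha_j$. The mean condition says that $g_k=1-\sum_{j<k}F_j$, so $\sum_jF_j\le1$. Let
$$u=\sum_{i\ge1}F^{*i},\qquad\rho=v\sqrt h,\qquad K_j=\frac{\rho u_j}h,\qquad\epsilon_k=\frac{\sqrt h(\zeta_k^2-1)}v.$$
Then $\epsilon_k$ has mean zero and variance $h$. Solving the renewal equation gives
$$X_k=1+\sum_{j=1}^{k-1}K_jX_{k-j}\epsilon_{k-j}.\tag{6.7}$$

Let $\mathbb G$ be a closed subgroup of a compact metrizable abelian group $\mathbb H$. Given $\theta_n\in\mathbb H$, put $p_k=(kh,k\theta_n)$. A *test function* is a real-valued finite linear combination of products of a function in $C_c^\infty(\mathbb R)$ and a character of $\mathbb H$.

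**Lemma 6.5.** *Let $K$ be a Green kernel on $\mathbb R_+\times\mathbb G$ and $c\in[0,1)$. Assume the following.*

*(i) For some $\lambda>0$ and $\vartheta<1$, we have $h\sum_je^{-2\lambda jh}K_j^2\le\vartheta$ for large $n$.*

*(ii) Vaguely on $\mathbb R_+\times\mathbb H$,*
$$h\sum\delta_{p_j}\to dt\,dx,\qquad h\sum K_j\delta_{p_j}\to K\,dt\,dx,\qquad h\sum K_j^2\delta_{p_j}\to K^2dt\,dx+c\delta_0.$$

*(iii) For all $T,\delta>0$ there is a test function $\tilde K$, supported in $\{t>0\}$, with two properties. It is within $\delta$ of $K$ in $L^2([0,T]\times\mathbb G)$. With $R_j=K_j-\tilde K(p_j)$ for $j\ge1$ and $R_j=0$ otherwise, the matrix $\mathsf R=(hR_{k-i})_{1\le k,i\le T/h}$ has operator norm at most $\delta$ for large $n$.*

*Then $Y^n\Rightarrow B_V$, where $V$ is given by (5.1) with kernel $K/\sqrt{1-c}$.*

*Proof. Step 1: uniform integrability.* Iterating (6.7) gives $X_k=\sum_{m\ge0}X_k^{(m)}$, where $X^{(0)}_k=1$ and $X_k^{(m)}=\sum_jK_jX_{k-j}^{(m-1)}\epsilon_{k-j}$. By (i),
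$$\mathbb E(X_k^{(m)})^2\le e^{2\lambda kh}\vartheta^m.\tag{6.8}$$
Let $\epsilon'_k$ be obtained by truncating $\epsilon_k$ at $\pm a\sqrt h$ and centring. For fixed $m$, replacing $\epsilon$ by $\epsilon'$ changes $X_k^{(m)}$ by an amount that vanishes in $L^2$ as $a\to\infty$, uniformly in $n$ and $kh\le T$. After this replacement, the inequalities of Burkholder and Minkowski bound the fourth moments, by induction on $m$. Hence the family $\{X_k^2:kh\le T,\ n\ge1\}$ is uniformly integrable.

*Step 2: the limiting noise.* Put
$$M^n_t(f)=\sum_{kh\le t}f(p_k)X_k\epsilon_k,\qquad\mathcal Q^n=h\sum X_k^2\delta_{p_k},\qquad\mathcal V^n=h\sum X_k\delta_{p_k}.$$
The martingale $M^n(f)$ has bracket $\mathcal Q^n(f^21_{[0,t]})$. Step 1 gives the Lindeberg condition and $C$-tightness of the brackets. By [11, VI.4, VI.6], along a subsequence $(M^n,\mathcal Q^n)\Rightarrow(M,\mathcal Q)$, where each $M(f)$ is a continuous martingale with bracket $\mathcal Q(f^21_{[0,t]})$. Moreover $\mathbb E\mathcal Q\le C\,dt\,dx$ on $\{t\le T\}$. So $M$ extends to an orthogonal martingale measure on $\mathbb R_+\times\mathbb G$. Define $X=1+K*M$.

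By (6.7), $\mathcal V^n(f)=h\sum f(p_k)+M^n_\infty(f_n)$, where $f_n(p)=h\sum_jK_jf(p+p_j)$. The functions $f_n$ converge uniformly by (ii). Hence $\mathcal V^n\Rightarrow X\,dt\,dx$, jointly with the above.

*Step 3: the bracket.* We show that $(1-c)\mathcal Q=X^2dt\,dx$. Let $f$ be a test function with $|f|\le1$, supported in $\{t<T\}$, and take $\tilde K$ from (iii) with $\delta\le1$. The field
$$\tilde X^n(p)=1+\sum_i\tilde K(p-p_i)X_i\epsilon_i$$
involves finitely many characters. Integration by parts in time shows that it converges in law, locally uniformly and jointly with the above, to $\tilde X=1+\tilde K*M$. Put $N_k=X_k-\tilde X^n(p_k)=\sum_iR_{k-i}X_i\epsilon_i$. Then
$$\mathcal Q^n(f)-h\sum_kf(p_k)N_k^2=2\mathcal V^n(f\tilde X^n)-h\sum_kf(p_k)\tilde X^n(p_k)^2\Rightarrow\int f\big(X^2-(X-\tilde X)^2\big).$$
Also $\mathbb E\int|f|(X-\tilde X)^2\le C\delta^2$. So it suffices to prove
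$$\lim_{\delta\to0}\limsup_n\mathbb E\Big|h\sum_kf(p_k)N_k^2-c\,\mathcal Q^n(f)\Big|=0.\tag{6.9}$$

By (ii), $h\sum R_j^2\delta_{p_j}\to c\delta_0+(K-\tilde K)^2dt\,dx$. In particular $h\sum_{jh\le T}R_j^2\le2$ for large $n$. Replace $X_i\epsilon_i$ in $N_k$ by $y_i=(X_i\wedge a)\epsilon'_i$. By Step 1, this changes the expression in (6.9) by $o(1)$ as $a\to\infty$, uniformly in $\delta$. The sum becomes
$$\sum_{i,i'}b_{ii'}y_iy_{i'},\qquad b_{ii'}=h\sum_kf(p_k)R_{k-i}R_{k-i'}.$$
The matrix $hb$ equals $\mathsf R^\top\operatorname{diag}(f(p_k))\,\mathsf R$. Its Hilbert–Schmidt norm is at most $\|\mathsf R\|_{\rm op}\|\mathsf R\|_{\rm HS}\le C\delta$. The $y_i$ are martingale differences bounded by $2a^2\sqrt h$. So the off-diagonal part of the sum has second moment at most $C_a\delta^2$.

On the diagonal, $b_{ii}=h\sum_jR_j^2f(p_i+p_j)$, which gives $\limsup_n\max_i|b_{ii}-cf(p_i)|\le\delta^2$. Finally, $\sum f(p_i)y_i^2$ differs from its compensator by a term of variance at most $C_ah$. That compensator is within $o(1)$ of $\mathcal Q^n(f)$ in $L^1$ as $a\to\infty$. Letting $n\to\infty$, then $\delta\to0$, then $a\to\infty$ proves (6.9).

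By the representation theorem for martingale measures [8], on an extension of the probability space $M=(1-c)^{-1/2}X\cdot\mathcal W$ for a white noise $\mathcal W$. So $X$ is the solution of (5.1) with kernel $K/\sqrt{1-c}$.

*Step 4: the price.* We have $[Y^n]_t=h\sum_{kh\le t}X_k+\rho M^n_t(1)$. So $[Y^n]\Rightarrow V$, and $V$ is continuous. Given all the $|\zeta_k|$, the increments of $Y^n$ have fixed moduli and independent fair signs. The Lindeberg form of Donsker's theorem, applied conditionally, gives $Y^n\Rightarrow B_V$. ∎

### 6.6. Construction of the group

**Proof of Theorem 5.3(a).** We show that every subsequence has a further subsequence that converges to a limit of the stated form.

*Step 1: condition (i).* Let $\Theta=h\sum K_j^2\delta_{jh}$. By (6.7), $\mathbb EX_k^2=\sum_{i\ge0}\Theta^{*i}[0,kh)$. For $kh\le2$ this is at most a constant $C_0$. For an integer $I>C_0$ we get $\sum_{i=0}^I\Theta[0,1/I]^i\le C_0$. So $\Theta[0,1/I]$ is bounded by a constant smaller than one.

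Decompose the renewal process with step law $F$ at its first entrance into $[t,\infty)$. This shows that on $[t,t+1]$ the sequence $u$ is dominated by a mixture of shifts of $(u_j)_{0\le jh\le1}$, where $u_0=1$. Hence $\Theta[t,t+1]\le v^2+C_0$ for all $t$. Together these bounds give (i) for large $\lambda$, which we now fix.

*Step 2: the large Fourier coefficients.* On the circle $\mathbb S_n=\mathbb R/(2\pi/h)\mathbb Z$, identified with $(-\pi/h,\pi/h]$, define
$$\psi_n(\omega)=\frac1\rho\Big(1-\sum_jF_je^{-(\lambda+i\omega)jh}\Big),\qquad\hat K_n(\omega)=h\sum_jK_je^{-(\lambda+i\omega)jh}=\frac1{\psi_n(\omega)}-\rho.$$
If $\psi_n(0)\to\infty$, then $h\sum_{jh\le T}K_j\to0$ for every $T$. By (6.7), $[Y^n]_t\to t$ in $L^2$, and Step 4 of Lemma 6.5 gives $Y^n\Rightarrow B$. This is the case $K=0$.

So assume that $\psi_n(0)$ is bounded. By Step 1, $\hat K_n(0)$ is bounded too. Hence $|\psi_n|\ge\psi_n(0)\ge1/C$. We have
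$$\int_{\mathbb S_n}|\psi_n|^{-2}\le C,\qquad|\psi_n'|\le\psi_n(0)/\lambda\le C,\tag{6.10}$$
by Parseval's identity and by the inequality $xe^{-x}\le1-e^{-x}$, respectively. We also have
$$|\psi_n(\omega+\omega')-\psi_n(\omega)|\le|\psi_n(\omega')|+2|\psi_n(\omega)\psi_n(\omega')|^{1/2}.\tag{6.11}$$
To see this, write $e^{-ia}(1-e^{-ib})=(1-e^{-ib})-(1-e^{-ia})(1-e^{-ib})$. Then use $|1-e^{-ia}|^2=2\operatorname{Re}(1-e^{-ia})$ and the Cauchy–Schwarz inequality. In particular $|\psi_n|^{1/2}$ is subadditive.

Let $\Sigma_n(r)=\{|\psi_n|\le r\}$. By (6.10), a maximal $1$-separated subset of $\Sigma_n(r)$ has cardinality bounded in $n$. List these subsets for $r=1,2,\dots$, padding with zeros. This gives frequencies $\omega_n^1,\omega_n^2,\dots$ with two properties:

* for each $i$, $\psi_n(\omega_n^i)$ is bounded in $n$;
* for each $r$, $\Sigma_n(r)$ stays within a bounded distance of a fixed finite number of them.

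*Step 3: the group.* Let $\Xi$ be the group of finitely supported integer sequences. It is the dual of $\mathbb H=\mathbb T^{\mathbb N}$. For $\xi\in\Xi$, put $\omega_n(\xi)=\sum_i\xi_i\omega_n^i\in\mathbb S_n$. Along a subsequence, each $\omega_n(\xi)$ either converges in $\mathbb R$ or tends to infinity in modulus.

The $\xi$ of the first kind form a subgroup $\Xi_0$, and the limit is a homomorphism $\Xi_0\to\mathbb R$. It extends to $\Xi$ because $\mathbb R$ is divisible. Subtract this extension from $\omega_n(\cdot)$. The two properties above persist, and now $\omega_n(\xi)\to0$ on $\Xi_0$, while $|\omega_n(\xi)|\to\infty$ off $\Xi_0$.

Let $\theta_n=(h\omega_n^i)_{i\ge1}\in\mathbb H$, so that $\xi(j\theta_n)=e^{ijh\omega_n(\xi)}$. Let $\mathbb G$ be the annihilator of $\Xi_0$. Then $\widehat{\mathbb G}=\Xi/\Xi_0$. For $\varphi\in C_c^\infty(\mathbb R)$, Riemann summation and summation by parts give
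$$h\sum_{j\ge1}\varphi(jh)\xi(j\theta_n)\to1_{\Xi_0}(\xi)\int_0^\infty\varphi.$$
This is the first limit in (ii).

*Step 4: the kernel.* By (6.11), $\psi_n(\omega_n(\xi))$ is bounded for each $\xi$. By (6.10), we may assume
$$\psi_n(\omega+\omega_n(\xi))\to\Psi(\omega,\xi)$$
locally uniformly in $\omega$. The limit depends only on the class of $\xi$ in $\widehat{\mathbb G}$.

Consider the compound Poisson process that jumps by $p_j$ at rate $F_j/\rho$ and is killed at rate $(1-\sum F_j)/\rho$. Let $\mu^n_s$ be its law at time $s$. The Fourier transform of $e^{-\lambda t}\mu_s^n$ is $\exp(-s\psi_n(\omega+\omega_n(\xi)))$. By Lévy's continuity theorem, $\mu^n_s$ converges vaguely to a continuous convolution semigroup of sub-probability measures. It is carried by $\mathbb R_+\times\mathbb G$, since $\Psi$ is $\Xi_0$-periodic. Its potential measure, weighted by $e^{-\lambda t}$, has transform $1/\Psi=\lim\hat K_n(\omega+\omega_n(\xi))$.

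Bounded windows around the points $\omega_n(\xi)$, for distinct classes, are eventually disjoint. So (6.10) gives
$$\sum_{\xi\in\widehat{\mathbb G}}\int|\Psi(\omega,\xi)|^{-2}d\omega<\infty.\tag{6.12}$$
The potential measure therefore has a density $K$ with $e^{-\lambda t}K\in L^1\cap L^2$. This is a Green kernel, and the continuity theorem gives the second limit in (ii).

*Step 5: the defect is at the origin.* We may assume that $h\sum K_j^2\delta_{p_j}$ converges vaguely to a measure $\varkappa$. For continuous $f$ we have $K_j^2\ge2K_jf(p_j)-f(p_j)^2$. Passing to the limit and letting $f$ approach $K$ gives $\varkappa\ge K^2dt\,dx$.

Fix $\omega'\in\mathbb R$ and $\xi'\in\Xi$. Put $\phi(t,x)=1-e^{-i\omega't}\overline{\xi'(x)}$ and $\omega_n'=\omega'+\omega_n(\xi')$. Parseval's identity gives
$$2\pi h\sum_je^{-2\lambda jh}|\phi(p_j)|^2K_j^2=\int_{\mathbb S_n}\Big|\frac1{\psi_n(\omega)}-\frac1{\psi_n(\omega+\omega_n')}\Big|^2d\omega.$$
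Let $r$ be large. Off $\Sigma_n(r)$, (6.11) bounds the integrand by $C|\psi_n(\omega)|^{-3}$. By (6.10), this region contributes at most $C/r$. The set $\Sigma_n(r)$ is covered by finitely many bounded windows around points $\omega_n(\xi)$ from distinct classes, and on these the integrand converges uniformly. Letting $n\to\infty$ and then $r\to\infty$, and using Plancherel's theorem on $\mathbb R\times\mathbb G$, we obtain
$$\int e^{-2\lambda t}|\phi|^2d\varkappa\le\int e^{-2\lambda t}|\phi|^2K^2\,dt\,dx.$$
So $\varkappa-K^2dt\,dx$ is supported in the zero set of every such $\phi$. Hence it equals $c\delta_0$, and $c<1$ by (i). This completes (ii).

*Step 6: condition (iii).* Choose $\tilde K$ so that $e^{-\lambda t}(K-\tilde K)$ is small in $L^1\cap L^2(\mathbb R_+\times\mathbb G)$. Define $\hat R_n$ like $\hat K_n$. Then $\|\mathsf R\|_{\rm op}\le e^{\lambda T}\sup|\hat R_n|$.

Let $\omega_n^*$ be any sequence of frequencies. Along a subsequence, one of two cases occurs. In the first, $\omega_n^*-\omega_n(\xi)$ converges for some $\xi$. Then $\hat R_n(\omega_n^*)$ tends to a Fourier coefficient of $e^{-\lambda t}(K-\tilde K)$. In the second, this difference diverges for every $\xi$. Then $|\psi_n(\omega_n^*)|\to\infty$, so $\hat K_n(\omega_n^*)\to0$, and the contribution of $\tilde K$ vanishes by summation by parts. Thus $\limsup_n\sup|\hat R_n|\le\|e^{-\lambda t}(K-\tilde K)\|_{L^1}$, which gives (iii).

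Lemma 6.5 now applies. A linear time change of the Lévy process shows that $K/\sqrt{1-c}$ is again a Green kernel.

*Step 7: admissibility.* Suppose $\widehat{\mathbb G}$ contains a copy of $\mathbb Z^2$. On it, (6.10) and the subadditivity of $|\Psi|^{1/2}$ give $|\Psi(\omega,\xi)|\le C(1+|\omega|+|\xi|^2)$. The left side of (6.12) is then at least a multiple of $\sum_{\xi\in\mathbb Z^2}(1+|\xi|^2)^{-1}=\infty$. So $\widehat{\mathbb G}$ has rank at most one.

If $m\xi\in\Xi_0$, then $\omega_n(\xi)$ is within $o(1)$ of one of the $m$ solutions of $m\omega=0$ in $\mathbb S_n$. Distinct classes move apart, so $m\xi=0$ has at most $m$ solutions in $\widehat{\mathbb G}$. Hence every finite subgroup of $\widehat{\mathbb G}$ is cyclic, and $\mathbb G$ is admissible. ∎

### 6.7. Approximation of Green kernels

**Proof of Theorem 5.3(b).** For $K=0$, take $X_k=1$. Otherwise, the first entrance argument in Step 1 above shows that $e^{-\lambda t}K\in L^1\cap L^2$ for every $\lambda>0$. Fix $\lambda$ with $\|e^{-\lambda t}K\|_{L^2}<1$. Write $z=\lambda+i\omega$, and let $1/\Psi$ be the Fourier transform of $e^{-\lambda t}K$.

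We may approximate $K$ in this weighted $L^2$ norm. Indeed, $V$ depends continuously on $K$. The sequences constructed below satisfy (i) with a common $\vartheta$, so by (6.8) a diagonal sequence satisfies Assumptions 5.1.

First average $K$ over the annihilator of a large finitely generated subgroup of $\widehat{\mathbb G}$. The result is close to $K$, by Plancherel's theorem. It is the lift of the Green kernel of the projected Lévy process on the quotient group, and the two kernels give the same law of $V$. So we may assume that $\mathbb G=\mathbb T\times\mathbb Z_m$ or $\mathbb G=\mathbb Z_m$. We treat the first case, with characters $(\xi,l)\in\mathbb Z\times\mathbb Z_m$. For the second, take $N=m$ and any $h\to0$ below, and omit the terms belonging to the circle.

Next let $\Psi_0=z^{3/4}+\xi^2$. This is the exponent of a stable subordinator paired with a Brownian motion on $\mathbb T$. Since $\operatorname{Re}\Psi\ge0$ and $|\arg\Psi_0|\le3\pi/8$, we have $|\Psi+\delta\Psi_0|\ge|\Psi|\sin(\pi/8)$. By dominated convergence, it suffices to treat the exponent $\Psi+\delta\Psi_0$ for fixed $\delta>0$. From now on $K$ denotes its Green kernel. Note that
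$$\sum_{\xi\in\mathbb Z}\int\frac{d\omega}{(|z|^{3/4}+\xi^2)^2}\le C\sum_{\xi\in\mathbb Z}(1+|\xi|)^{-4/3}<\infty.\tag{6.13}$$

Take $N=mn$, $h=N^{-4}$, $\mathbb H=\mathbb G$ and $\theta_n=(2\pi/N,1)$. The character $(\xi,l)$ has frequency $\omega_n(\xi,l)=2\pi(\xi+ln)/(Nh)$. This diverges in $\mathbb S_n$ unless $(\xi,l)=0$, so the first limit in (ii) holds. Up to a null set, every point of $\mathbb S_n$ is uniquely of the form $\omega+\omega_n(\xi,l)$ with
$$|\omega|<\pi/(Nh),\qquad-n/2<\xi\le n/2,\qquad l\in\mathbb Z_m.\tag{6.14}$$

Write $e_j=\exp\big(-(z+i\omega_n(\xi,l))jh\big)$. Call a function $r_0+\sum_{j\ge1}r_j(1-e_j)$, with summable $r_j\ge0$, a *lattice exponent*. We have $(1-e^{-s\Psi})/s\to\Psi$ as $s\to0$, and the points $p_j$ become dense in $\mathbb R_+\times\mathbb G$. Rounding the law of the Lévy process at time $s$ to these points, and letting $s\to0$ slowly, gives lattice exponents $\psi_n^1\to\Psi$ pointwise. Put
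$$\psi_n^0=\Big(\frac{1-e_N}{Nh}\Big)^{3/4}+\frac{n^2}{4\pi^2}\,(2-e_{N+m}-e_{N-m}).$$
This is a lattice exponent, by the binomial series. Here $e_N=e^{-zNh}$ and $e_{N\pm m}=e^{-z(N\pm m)h}e^{\mp2\pi i\xi/n}$. Since $n^2Nh\to0$, we get $\psi_n^0\to\Psi_0$ pointwise.

On the range (6.14), the first term of $\psi_n^0$ has real part at least $|z|^{3/4}/C$. Also
$$\xi^2\le Cn^2|1-e_{N+m}|^2+Cn^2(|z|Nh)^2\le Cn^2\operatorname{Re}(1-e_{N+m})+C|z|^{3/4},$$
where we used $|z|Nh\le C$ and $n^2(Nh)^{3/4}\le1$. Hence $\operatorname{Re}\psi_n^0\ge(|z|^{3/4}+\xi^2)/C$.

Let $\psi=\psi_n^1+\delta\psi_n^0$, and define $F$ by
$$\sum_jF_je_j=\frac{e_N}{1+\rho\psi},\qquad\rho=v\sqrt h.$$
Then $F$ is a sub-probability law on the positive integers: it is the law of a killed compound Poisson process at an exponential time, shifted by $N$. Take $a_j=F_j/h$ and $g_k=1-\sum_{j<k}F_j$. We obtain
$$\hat K_n=\frac\rho{e_N^{-1}(1+\rho\psi)-1},\qquad|\hat K_n|\le\frac\rho{|1+\rho\psi|-1}\le\frac1{\delta\operatorname{Re}\psi_n^0}.$$
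Since $Nh/\rho\to0$, we have $\hat K_n\to1/(\Psi+\delta\Psi_0)$ pointwise. This gives the second limit in (ii). By (6.13), dominated convergence and Parseval's identity,
$$h\sum_je^{-2\lambda jh}K_j^2\to\|e^{-\lambda t}K\|^2_{L^2}.$$
This gives (i). Together with the inequality $\varkappa\ge K^2dt\,dx$ of Step 5 above, it also gives the third limit in (ii) with $c=0$. Consequently $h\sum_{jh\le T}R_j^2$ tends to the squared distance between $K$ and $\tilde K$ in $L^2([0,T]\times\mathbb G)$. Since $\|\mathsf R\|_{\rm op}^2\le Th\sum_{jh\le T}R_j^2$, condition (iii) holds. Lemma 6.5 completes the proof. ∎

## References

[1] T. Alberts, K. Khanin and J. Quastel. The intermediate disorder regime for directed polymers in dimension 1+1. *Ann. Probab.* 42, 2014.

[2] C. Berg and G. Forst. *Potential Theory on Locally Compact Abelian Groups.* Springer, 1975.

[3] T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31, 1986.

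[4] F. Caravenna, R. Sun and N. Zygouras. Polynomial chaos and scaling limits of disordered systems. *J. Eur. Math. Soc.* 19, 2017.

[5] F. Caravenna, R. Sun and N. Zygouras. Universality in marginally relevant disordered systems. *Ann. Appl. Probab.* 27, 2017.

[6] V. Corradi. Reconsidering the continuous time limit of the GARCH(1,1) process. *J. Econometrics* 96, 2000.

[7] J.-C. Duan. Augmented GARCH(p,q) process and its diffusion limit. *J. Econometrics* 79, 1997.

[8] N. El Karoui and S. Méléard. Martingale measures and stochastic calculus. *Probab. Theory Related Fields* 84, 1990.

[9] R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50, 1982.

[10] P. Gérard. Description du défaut de compacité de l'injection de Sobolev. *ESAIM Control Optim. Calc. Var.* 3, 1998.

[11] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

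[12] T. Jaisson and M. Rosenbaum. Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. *Ann. Appl. Probab.* 26, 2016.

[13] J. Kallsen and B. Vesenmayer. COGARCH as a continuous-time limit of GARCH(1,1). *Stochastic Process. Appl.* 119, 2009.

[14] J. F. C. Kingman. *Regenerative Phenomena.* Wiley, 1972.

[15] C. Klüppelberg, A. Lindner and R. Maller. A continuous-time GARCH process driven by a Lévy process: stationarity and second-order behaviour. *J. Appl. Probab.* 41, 2004.

[16] R. Lorenz. *Weak Approximation of Stochastic Delay Differential Equations with Bounded Memory by Discrete Time Series.* PhD thesis, Humboldt-Universität zu Berlin, 2006.

[17] D. B. Nelson. ARCH models as diffusion approximations. *J. Econometrics* 45, 1990.

[18] A. Nie. A continuous time GARCH(p,q) process with delay. arXiv:1804.08824, 2018.

[19] B. Szegedy. Limits of functions on groups. *Trans. Amer. Math. Soc.* 370, 2018.

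[20] G. Szymanski and W. Xu. Mean-field limits for nearly unstable Hawkes processes. arXiv:2501.11648, 2025.

[21] J. B. Walsh. An introduction to stochastic partial differential equations. *Lecture Notes in Math.* 1180, Springer, 1986.

[22] Y. Wu and P. He. Long memory score-driven models as approximations for rough Ornstein–Uhlenbeck processes. arXiv:2509.09105, 2025.

[23] W. Xu. Scaling limit theorems for multivariate Hawkes processes and stochastic Volterra equations with measure kernel. arXiv:2412.14459, 2024.
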